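# The Exact Value of Positive, Negative, and Unlabeled Data for Every VC Class

Claude

*Autonomous unpublished manuscript*

## Abstract

Combining positive (P), negative (N), and unlabeled (U) data reduces the variance of risk estimates without any assumption on the data distribution. The reduction is typically a constant factor and concerns a fixed classifier, so existing bounds cannot tell whether the best *learned* classifier improves. We determine the minimax excess risk of this problem, including its leading constant, for every class of finite VC dimension $d\ge2$. The result covers any collection of samples with known class proportions. The data act as $n_{\rm eff}$ ordinary labeled examples, where $n_{\rm eff}$ is explicit and does not depend on the class. Unlabeled data move $n_{\rm eff}$ from the harmonic mean to the arithmetic mean of the two prior-normalized labeled sample sizes. This exchange rate is asymptotically exact for balanced priors and for homogeneous linear classifiers. In all other cases it holds up to a factor $1+O(d^{-1/2})$, caused by a rank-one correction that we also determine.

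## 1 Introduction

The usual explanations of semi-supervised classification assume a link between inputs and labels, such as a cluster structure or a parametric mixture (Castelli & Cover, 1996; Chapelle et al., 2006). Without such a link, unlabeled data do not improve the worst-case rate of ordinary supervised classification (Ben-David et al., 2008; Göpfert et al., 2019).

*PNU classification* (Sakai et al., 2017) obtains a benefit that needs no link. Building on unbiased risk estimation from positive and unlabeled data (du Plessis et al., 2014), it mixes the PN, PU, and NU risks. For a fixed classifier, the mixture can have smaller variance than the supervised estimate. Hirose et al. (2026) extend the construction beyond two classes, and Niu et al. (2016) compare PN, PU, and NU classification through upper bounds. These results leave the underlying question open: *how much does each kind of data reduce the error that the best learner can guarantee?*

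When the sample sizes are of the same order, the answer lies in the leading constant. Optimal-order bounds for agnostic learning (Mathiasen et al., 2026) do not resolve it, and semiparametric efficiency theory (Xu et al., 2025) concerns smooth parameters. The closest exact result is due to Kontorovich & Pinelis (2019). For $n$ i.i.d. labeled examples and the class of all classifiers on $d$ points, they show that the minimax excess risk is asymptotic to $0.16997\ldots\times\sqrt{d/n}$. That problem splits into one vote per point, whereas a general VC class does not.

In this paper, we obtain the leading constant for general VC classes. Let $\theta_{\rm P},\theta_{\rm N}$ be the class-priors, and put $A=n_{\rm P}/\theta_{\rm P}$, $B=n_{\rm N}/\theta_{\rm N}$, and $U=n_{\rm U}$. Apart from a rank-one correction, the sample sizes enter only through

$$
n_{\rm eff}=\frac{2AB+U(A+B)}{A+B+2U}. \tag{1}
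$$

The proof has two main steps. First, an arbitrary VC class on an arbitrary domain reduces to a finite problem with no loss in the constant. Second, if the learner may leave the class, the only hard regions are those where the two labels are equally likely. In such regions every sampling scheme produces the same Gaussian noise up to scale, except in one direction.

The lower bound uses Le Cam's theory of limit experiments (van der Vaart, 1998). The idea of leaving the class to treat regions of disagreement separately appears in work on rates by Bousquet & Zhivotovskiy (2021) and Hanneke et al. (2024).

## 2 Background

In this section, we fix the notation and define the quantity to be computed.

### 2.1 Notation

Let $p_{\rm P}$ and $p_{\rm N}$ be arbitrary class-conditional distributions on a Borel set $\mathcal X$ in Euclidean space. The class-priors are positive and known, and $\theta_{\min}:=\min\{\theta_{\rm P},\theta_{\rm N}\}$. Define

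$$
p:=\theta_{\rm P}p_{\rm P}+\theta_{\rm N}p_{\rm N},\qquad \mu:=\theta_{\rm P}p_{\rm P}-\theta_{\rm N}p_{\rm N}.
$$

We write $\mu(g)=\int g\,d\mu$. The misclassification rate of $g:\mathcal X\to\{\pm1\}$ is $I(g)=(1-\mu(g))/2$. A function with values in $[-1,1]$ stands for the randomized classifier with that mean.

Let $\mathcal H$ be a class of classifiers with VC dimension $d<\infty$. We impose the usual measurability conditions on $\mathcal H$; countability suffices.

### 2.2 PNU Classification and Other Designs

A *design* consists of $J$ independent samples. Sample $j$ has $n_j$ i.i.d. points from

$$q_j=\alpha_jp_{\rm P}+(1-\alpha_j)p_{\rm N},$$

where the $\alpha_j\in[0,1]$ are known and not all equal. The PNU design has $\alpha=(1,0,\theta_{\rm P})$. The PN, PU, and NU designs each omit one of these samples. Classification from two unlabeled sets (Lu et al., 2019) is another example.

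We have $q_j=s_j(p+r_j\mu)$, where

$$
s_j:=\frac12\Big(\frac{\alpha_j}{\theta_{\rm P}}+\frac{1-\alpha_j}{\theta_{\rm N}}\Big),\qquad
r_j:=\frac1{2s_j}\Big(\frac{\alpha_j}{\theta_{\rm P}}-\frac{1-\alpha_j}{\theta_{\rm N}}\Big)\in[-1,1].
$$

Call $c\in\mathbb R^J$ *unbiased* if $\sum_jc_js_j=0$ and $\sum_jc_js_jr_j=1$. If $\hat q_j$ is the empirical distribution of sample $j$, then $\hat\mu_c:=\sum_jc_j\hat q_j$ has mean $\mu$. For the PNU design, the unbiased vectors are

$$
c=\big((1+\eta)\theta_{\rm P},\,-(1-\eta)\theta_{\rm N},\,-\eta\big),\qquad\eta\in\mathbb R.
$$

For $\eta\in[-1,1]$, the estimate $(1-\hat\mu_c(g))/2$ is the empirical PNU risk of Sakai et al. (2017) with the zero-one loss.

### 2.3 Minimax Excess Risk

We study

$$
\mathcal E:=\inf_{\hat g}\ \sup_{p_{\rm P},p_{\rm N}}\Big(\mathrm E[I(\hat g)]-\inf_{h\in\mathcal H}I(h)\Big).
$$

The infimum is over all learners, which may be randomized and may output classifiers outside $\mathcal H$. Limits are taken as $n\to\infty$ with $n_j/n\to\lambda_j\in(0,\infty)$.

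## 3 Effective Sample Size and a Gaussian Game

In this section, we define the two objects that determine $\mathcal E$ and outline the learner.

### 3.1 Effective Sample Size

Suppose that $\mu$ vanishes on a set $T$ of mass $p(T)=\beta$. Then $\beta\le2\theta_{\min}$ and $q_j(T)=s_j\beta$. The smallest variance of $\hat\mu_c(T)$ is $\beta V(\beta)$, where

$$
V(\beta):=\min_{c\ \rm unbiased}\ \sum_j\frac{c_j^2s_j(1-s_j\beta)}{n_j}. \tag{2}
$$

Define

$$n_{\rm eff}:=\frac1{V(0)},\qquad t(\beta):=\lim_{n\to\infty}\frac{V(\beta)}{V(0)}.$$

The function $t$ is nonincreasing with values in $[0,1]$. For $\beta<2\theta_{\min}$,

$$
\frac1{V(\beta)}=\min_{\rho\in\mathbb R}\sum_j\omega_j(r_j-\rho)^2,\qquad \omega_j:=\frac{n_js_j}{1-s_j\beta}. \tag{3}
$$

To see this, apply the Cauchy–Schwarz inequality to $1=\sum_jc_js_j(r_j-\rho)$. Equality holds when $\rho$ is the $\omega$-weighted mean of the $r_j$, denoted by $\rho(\beta)$, and $c_js_j\propto\omega_j(r_j-\rho)$.

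For the PNU design,

$$
V(0)=\min_\eta\Big\{\frac{(1+\eta)^2}{2A}+\frac{(1-\eta)^2}{2B}+\frac{\eta^2}U\Big\}. \tag{4}
$$

The minimizer is $\eta^*=U(A-B)/(2AB+U(A+B))$, which gives Eq. (1).

### 3.2 The Gaussian Game

A *base* is a finitely supported distribution $P^0$ of $(x,y)$ with the given class-priors and two further properties:

- Some member of $\mathcal H$ is a Bayes classifier for $P^0$.
- The set $T$ of *tied* points, where $p^0(x)>0$ and $\mu^0(x)=0$, is nonempty.

Let $\mathcal H^0$ be the set of Bayes classifiers in $\mathcal H$, let $w:=p^0|_T$, and let $\beta:=p^0(T)$. A base exists whenever $d\ge2$: put the mass on two shattered points, with at least one of them tied.

Put $\mathcal F:=\mathbb R^T$ if $\beta<1$. If $\beta=1$, let $\mathcal F$ be the subspace of vectors with sum zero. In the game, nature picks $f\in\mathcal F$. The player observes $f+Z$, with $Z\sim N(0,\Sigma)$ supported in $\mathcal F$, and outputs a vector $g\in[-1,1]^T$. The loss and the value are

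$$
L(f,g):=\tfrac12\max_{h\in\mathcal H^0}\langle f,h|_T-g\rangle,\qquad
G(\Sigma):=\inf_{g(\cdot)}\sup_{f\in\mathcal F}\mathrm E\,L\big(f,g(f+Z)\big).
$$

With $\Sigma_t:=\operatorname{diag}(w)-(1-t)ww^\top/\beta$, define

$$
K:=\sup_{\rm bases}G(\Sigma_{t(\beta)}),\qquad K_0:=\sup_{\rm bases}G(\Sigma_0).
$$

Taking $f=0$ shows that $G\ge0$, and we let an empty supremum be zero. The constant $K_0$ does not depend on the design. The constant $K$ depends on it only through the rank-one term in $\Sigma_t$.

### 3.3 The Learner

The learner works in three stages.

1. From a small fraction of the data, it clusters $\mathcal H$ and keeps the empirical risk minimizer of each cluster. The kept classifiers cut $\mathcal X$ into finitely many cells.
2. From a second small part, it finds the cells with a clear majority label and predicts that label there.
3. From the remaining data, it estimates $\mu$ on the nearly tied cells and applies a smoothed, nearly optimal rule for the Gaussian game.

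Appendix A.2 gives the details.

## 4 Theoretical Analyses

We first state the limit of the minimax excess risk. We then derive the exchange rate between designs and use it to compare PN, PU, NU, and PNU classification. The proofs are in Appendix A.

### 4.1 The Exact Minimax Excess Risk

**Theorem 1.** *Let $\mathcal H$ have finite VC dimension and at least one base. For every design,*

$$
\lim_{n\to\infty}\sqrt{n_{\rm eff}}\ \mathcal E=K.
$$

*For each fixed $d$, the convergence is uniform over all domains and all classes with VC dimension between $2$ and $d$. For the PNU, PU, and NU designs, the limit also holds when $p$ is known exactly, with $1/n_{\rm U}$ replaced by $0$ in Eq. (2).*

The lower bound applies to every learner, however it uses the unlabeled data. The upper bound is uniform over all distributions.

### 4.2 The Exchange Rate

Let $c_\infty:=\max_{z>0}z\Phi(-z)=0.16997\ldots$, where $\Phi$ is the standard normal distribution function. Call $\mathcal H$ *odd* if $\mathcal X=-\mathcal X$ and $h(-x)=-h(x)$ for all $h\in\mathcal H$ and $x\in\mathcal X$. Homogeneous linear classifiers on the nonzero vectors are odd when ties are broken by the sign of the first nonzero coordinate.

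**Theorem 2.** *Let $d\ge3$. For an absolute constant $C$ and every design,*

$$
c_\infty\sqrt{(d-2)\theta_{\min}}\le K_0\le K\le C\sqrt{d\,\theta_{\min}},
\qquad
K\le\Big(1+\frac7{\sqrt{d-2}}\Big)K_0 .
$$

*If $\theta_{\rm P}=1/2$, or if $\mathcal H$ is odd, then $K$ does not depend on the design.*

A supervised sample with $\theta_{\rm P}m$ positive and $\theta_{\rm N}m$ negative examples has $n_{\rm eff}=m$. In the two exact cases, any design therefore has asymptotically the same minimax excess risk as $n_{\rm eff}$ such examples. In the other cases, the two risks agree asymptotically within a factor $1+7/\sqrt{d-2}$.

The correction cannot be dropped for all classes. Let $\theta_{\rm P}<1/2$ and $\mathcal X=\{x_0,x_1\}$, and let $\mathcal H$ consist of the two classifiers with $h(x_0)=-1$. The game is then to guess the sign of a normal mean, so

$$K=c_\infty\max_\beta\sqrt{\beta t(\beta)}.$$

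When $A=B$, unlabeled data leave $n_{\rm eff}$ unchanged. However, they strictly lower $t(\beta)$ for every $\beta>0$, because $\eta=0$ no longer minimizes Eq. (2). This remaining gain comes from the single linear constraint supplied by the known class-prior.

### 4.3 PN vs. PU vs. NU vs. PNU Classification

**Corollary 3.** *Let $d\ge3$, and suppose that $\theta_{\rm P}=1/2$ or that $\mathcal H$ is odd. In terms of the asymptotic minimax excess risk, the following hold.*

1. *Adding the unlabeled sample to PN data is worth*
$$\frac{U(A-B)^2}{(A+B)(A+B+2U)}$$
*labeled examples. It is worth nothing exactly when $n_{\rm P}:n_{\rm N}=\theta_{\rm P}:\theta_{\rm N}$.*
2. *PU data are better than PN data exactly when $3/A+2/U<1/B$. The condition for NU data is symmetric.*
3. *Suppose that one P, N, or U example costs $k_{\rm P}$, $k_{\rm N}$, or $k_{\rm U}$, all positive. Some optimal use of a given budget buys only two of the three kinds. With $D:=\sqrt{\theta_{\rm N}k_{\rm N}}-\sqrt{\theta_{\rm P}k_{\rm P}}$, the pair is PU if $D>\sqrt{2k_{\rm U}}$, NU if $D<-\sqrt{2k_{\rm U}}$, and PN otherwise.*

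Unlabeled data thus compensate for an unbalanced labeled sample. As $U$ grows from $0$ to $\infty$, $n_{\rm eff}$ moves from $2AB/(A+B)$ to $(A+B)/2$, and the ratio of these two means is unbounded.

The conclusions differ from those suggested by upper bounds. In Niu et al. (2016), with unlimited unlabeled data, either the PU or the NU bound beats the PN bound unless $n_{\rm P}:n_{\rm N}=\theta_{\rm P}^2:\theta_{\rm N}^2$. The variance formula of Sakai et al. (2017) has the same neutral point when the two class-wise variances are equal. For the minimax excess risk, the neutral point is $\theta_{\rm P}:\theta_{\rm N}$, and PN data beat both PU and NU data whenever $1/3<A/B<3$.

## 5 Conclusions

We determined the leading term of the minimax excess risk for VC classes learned from samples with known class proportions. This gives the distribution-free value of positive, negative, and unlabeled data for the learned classifier.

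Three limitations remain. The constant $K$ is given by a variational formula. The learner is not computationally efficient. Finally, our proof requires $n$ to be extremely large compared with $d$. We have not shown that $n_{\rm eff}/d\to\infty$ suffices, as it does in the setting of Kontorovich & Pinelis (2019).

## A Proofs of Theorems

### A.1 Preliminaries

We use four known results. Here $q$ is any distribution, $\hat q$ is its empirical version on $m$ points, and $0<\delta\le1$.

**(F1)** A subset of $\mathcal H$ that is $\delta$-separated in the distance $q(h\ne h')$ has at most $e(d+1)(2e/\delta)^d$ members (Haussler, 1995).

**(F2)** For fixed $d$ and $\delta$, the probability that $\sup_{h,h'}|(\hat q-q)(h\ne h')|>\delta$ decays exponentially in $m$, uniformly in $q$ and $\mathcal H$. This is the Vapnik–Chervonenkis inequality.

**(F3)** By (F1) and Theorem 2.1 of van der Vaart & Wellner (2011),

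$$
\mathrm E\sup_{q(h\ne h')\le\delta}|(\hat q-q)(h-h')|\le C\sqrt{\frac{d\delta\ln(e/\delta)}m}+C\,\frac{d\ln(e/\delta)}m .
$$

**(F4)** Consider experiments indexed by a finite set of vectors $f$. Suppose that the log-likelihood ratios against $f=0$ are $\langle f,\xi_n\rangle-\frac12f^\top\Sigma^{-1}f+o_P(1)$, where $\xi_n\Rightarrow N(0,\Sigma^{-1})$ under $f=0$. If a statistic converges in law under each $f$, then its limit laws are those of one randomized statistic of an observation from $N(f,\Sigma)$ (van der Vaart, 1998, Theorems 9.3 and 9.4).

**Lemma 4.** *Fix $(T,\mathcal H^0,\mathcal F)$. Then $G(u^2\Sigma)=uG(\Sigma)$ for $u>0$, and $G(\Sigma)\le G(\Sigma')$ if $\Sigma\preceq\Sigma'$. If $\beta<1$ and $t\le t'$, then*

$$G(\Sigma_{t'})\le G(\Sigma_t)+\sqrt{2(t'-t)\beta/\pi}.$$

*Proof.* The first claim follows by scaling. The second holds because the player can add independent noise and average its output over that noise.

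Since $|h-g|\le2$ coordinatewise,

$$
|L(f,g)-L(f',g)|\le\|f-f'\|_1. \tag{5}
$$

Noise with covariance $\Sigma_{t'}$ can be written as $Z+\xi w$, where $Z\sim N(0,\Sigma_t)$ and $\xi\sim N(0,(t'-t)/\beta)$ are independent. Given $\xi$, a rule for $\Sigma_t$ faces the parameter $f+\xi w$. By Eq. (5), the extra loss is at most $\beta\,\mathrm E|\xi|=\sqrt{2(t'-t)\beta/\pi}$. ∎

### A.2 Upper Bound in Theorem 1

Throughout, $c$ is the minimizer in Eq. (2) for $\beta=0$ and sizes $\lambda_j$.

**Lemma 5.** *For every $\varepsilon\in(0,1)$ there is an integer $M$, depending on $\mathcal H$ only through $d$, with the following property. From $\lceil\varepsilon n_j\rceil$ points of each sample, one can select $\mathcal H'\subseteq\mathcal H$ with $|\mathcal H'|\le M$ such that*

$$
\sqrt{n_{\rm eff}}\ \mathrm E\Big[\sup_{h\in\mathcal H}\mu(h)-\max_{h\in\mathcal H'}\mu(h)\Big]\le\varepsilon+o(1),
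$$

*uniformly over distributions and over classes of VC dimension at most $d$.*

*Proof.* All empirical quantities here use only the selected points. Fix $\delta\le1/(3J)$. Take a maximal $\delta$-separated subset of $\mathcal H$ for the distribution $J^{-1}\sum_j\hat q_j$, and assign each classifier to a nearest member of it. By (F1), the number of clusters is at most some $M(d,\delta)$. Let $\mathcal H'$ contain one maximizer of $\hat\mu_c$ from each cluster. These exist because $\hat\mu_c$ takes finitely many values on $\mathcal H$.

If $h'$ is kept from the cluster of $h$, then $\hat q_j(h\ne h')\le2J\delta$ for every $j$, and

$$
\mu(h)-\mu(h')\le(\mu-\hat\mu_c)(h-h')\le\sum_j|c_j|\,|(\hat q_j-q_j)(h-h')|.
$$

By (F2), all such pairs satisfy $q_j(h\ne h')\le3J\delta$, except with exponentially small probability. By (F3), the left side of the lemma is at most $C'\sqrt{d\delta\ln(e/\delta)/\varepsilon}+o(1)$, where $C'$ depends only on the design and the priors. Choose $\delta$ small enough. ∎

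**Lemma 6.** *If the domain is a finite set $S$, then $\limsup\sqrt{n_{\rm eff}}\,\mathcal E\le K$.*

*Proof.* The distributions on $S\times\{\pm1\}$ with the given priors form a compact set. Fix $\varepsilon\in(0,1)$. For each $P^0$ in this set, we construct a neighborhood and a rule whose expected excess risk, multiplied by $\sqrt{n_{\rm eff}}$, is at most

$$K/\sqrt{1-\varepsilon}+4\varepsilon$$

throughout the neighborhood for all large $n$. We then combine these local rules.

Split $S$ into the decided points $R=\{\mu^0\ne0\}$, the tied points $T$, and the null points $O=\{p^0=0\}$. In Steps 1–4, assume that $R\ne\emptyset$.

*Step 1: decided points.* Predict $g=\operatorname{sign}\mu^0$ on $R$. Restrict the neighborhood so that $\|\mu-\mu^0\|_1\le\min_R|\mu^0|$. If $h$ differs from $g$ somewhere on $R$, then, whatever $g$ is elsewhere,

$$\mu(g)-\mu(h)\ge2\min_R|\mu^0|-2\|\mu-\mu^0\|_1\ge0.$$

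If $\mathcal H^0$ is empty, the excess risk is therefore nonpositive and the local construction is complete. Otherwise, the same inequality shows that the best member of $\mathcal H$ can be taken in $\mathcal H^0$. The excess risk is then at most

$$
L(\mu|_T,g|_T)+\tfrac12\sum_{x\in O}\big(|\mu(x)|-\mu(x)g(x)\big). \tag{6}
$$

If $T$ is empty, the first term is absent and Steps 3 and 4 are not needed.

*Step 2: null points.* On $O$, predict $\operatorname{sign}\hat\mu_c(x)$. The second term of Eq. (6) is at most $\sum_O|\hat\mu_c(x)-\mu(x)|$. Since $q_j\le2s_jp$,

$$\operatorname{Var}\hat\mu_c(x)\le(2+o(1))\,p(x)/n_{\rm eff}.$$

On a small enough neighborhood, this term contributes at most $\varepsilon/\sqrt{n_{\rm eff}}$.

*Step 3: estimation on tied points.* Now $P^0$ is a base with $\beta<1$. Let $c'$ be a minimizer in Eq. (2) for this $\beta$ and sizes $\lambda_j$. Put $\Pi:=\mathrm{Id}-w\mathbf 1^\top/\beta$ and

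$$
W:=\sqrt{n_{\rm eff}}\,\big(\Pi\,\hat\mu_c|_T+(\mathrm{Id}-\Pi)\,\hat\mu_{c'}|_T\big).
$$

Under every distribution $P$, the mean of $W$ is $f:=\sqrt{n_{\rm eff}}\,\mu|_T$. Under $P^0$ we have $q_j|_T=s_jw$, so

$$
n_j\operatorname{Cov}(\hat q_j|_T)=s_j\Sigma_0+s_j(1-s_j\beta)\,ww^\top/\beta .
$$

Since $\Pi\Sigma_0=\Sigma_0$ and $\Pi w=0$, the covariance $\Sigma_{n,P}$ of $W$ satisfies

$$
\Sigma_{n,P}\to\Sigma:=\Sigma_0+t(\beta)\,ww^\top/\beta=\Sigma_{t(\beta)}\qquad(n\to\infty,\ P\to P^0).
$$

*Step 4: prediction on tied points.* Take a rule $g_0$ whose worst-case loss in the game with covariance $\Sigma$ is at most $G(\Sigma)+\varepsilon$. Choose $\gamma>0$ with $|S|\sqrt{2\gamma}\le\varepsilon$. Let $\xi$ be standard normal on $\mathcal F$, and predict $\bar g(W)$ on $T$, where

$$\bar g(y):=\mathrm E\,g_0(y+\sqrt\gamma\,\xi).$$

The parameter $f$ can be of order $\sqrt n$, so weak convergence of $W-f$ is not enough. We use a quantitative comparison instead. The third derivatives of $\bar g$ are bounded. Also, $W-f$ is a sum of $O(n)$ independent centered vectors of norm $O(n^{-1/2})$. Replace these vectors one at a time by Gaussian vectors with the same covariance, and expand $\bar g$ to third order at each replacement. This is Lindeberg's method, and it gives

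$$
\|\mathrm E\,\bar g(W)-\mathrm E\,\bar g(W')\|_\infty\le C_\gamma n^{-1/2},\qquad W'\sim N(f,\Sigma_{n,P}),
$$

where $C_\gamma$ does not depend on $P$ or $n$.

On a small neighborhood and for large $n$, we have $\|\Sigma_{n,P}-\Sigma\|_{\rm op}\le\gamma$. Then $W'+\sqrt\gamma\,\xi$ has the law of $f+\zeta+Z$, where $Z\sim N(0,\Sigma)$ and $\zeta$ is an independent centered Gaussian vector in $\mathcal F$ with covariance at most $2\gamma\,\mathrm{Id}$. Condition on $\zeta$ and use Eq. (5). Because $L$ is affine in its second argument,

$$
\mathrm E\,L(f,\bar g(W))\le G(\Sigma)+\varepsilon+|S|\sqrt{2\gamma}+C_\gamma n^{-1/2}\|f\|_1 .
$$

Since $\mu^0$ vanishes on $T$, we have $\|f\|_1\le\sqrt{n_{\rm eff}}\,\|\mu-\mu^0\|_1$. Shrinking the neighborhood makes the last term at most $\varepsilon$. Together with Step 2 and $G(\Sigma)\le K$, this proves the local claim.

*Step 5: the case $R=\emptyset$.* Here $\theta_{\rm P}=1/2$ and every $s_j=1$. Consider the base in which all of $S$ is tied, with weights $w'=(1-\varepsilon)p^0+\varepsilon/|S|$.

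The statistic $W=\sqrt{n_{\rm eff}}\,\hat\mu_c$ has sum zero. Its covariance tends to $\Sigma=\operatorname{diag}(p^0)-p^0p^{0\top}$ as $n\to\infty$ and $P\to P^0$. Variance is concave in the distribution, so

$$(1-\varepsilon)\Sigma\preceq\operatorname{diag}(w')-w'w'^\top .$$

Lemma 4 gives $G(\Sigma)\le K/\sqrt{1-\varepsilon}$ in the game of this base. Step 4 with $T=S$ then proves the local claim.

*Step 6: combining the rules.* Finitely many of the neighborhoods cover the compact set. Hence there is $\ell>0$ such that every ball of radius $\ell$ in the set lies in one of them.

Set aside $\lceil\sqrt{n_j}\rceil$ points of each sample. The $\alpha_j$ are not all equal, so $P$ is a linear function of $(q_j)_j$. Apply this function to the empirical distributions and project onto the compact set. By Hoeffding's inequality, the result is within $\ell$ of $P$ except with probability $e^{-\Omega(\sqrt n)}$.

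Choose a neighborhood that contains the $\ell$-ball around this estimate, and apply its rule to the remaining data. The limits $\lambda_j$ are unchanged, and the exceptional event contributes $o(n^{-1/2})$. Finally, let $\varepsilon\to0$. ∎

We now return to a general class. Call a set of at most $M$ members of $\mathcal H$, restricted to at most $2^M$ points, a *subproblem*. Let $K^{(M)}$ be the largest value of $K$ over subproblems. Every base of a subproblem is a base of $\mathcal H$, with a set $\mathcal H^0$ that is at least as large. Thus $K^{(M)}\le K$.

The class $\mathcal H'$ of Lemma 5 cuts $\mathcal X$ into at most $2^M$ nonempty cells on which its members are constant. Map each cell to one of its points. Given $\mathcal H'$, the unused data are data for the resulting subproblem. They have the same function $t$ and effective size $(1-\varepsilon+o(1))n_{\rm eff}$.

Apply Lemma 6 and extend the output to be constant on cells. There are only finitely many subproblems up to relabeling, so the convergence in Lemma 6 is uniform over them. Therefore

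$$
\sqrt{n_{\rm eff}}\,\mathcal E\le\frac{K^{(M)}}{\sqrt{1-\varepsilon}}+\varepsilon+o(1), \tag{7}
$$

uniformly over classes of VC dimension at most $d$. Letting $\varepsilon\to0$ gives $\limsup\sqrt{n_{\rm eff}}\,\mathcal E\le K$.

### A.3 Lower Bound in Theorem 1

Fix a base. We show that $\liminf\sqrt{n_{\rm eff}}\,\mathcal E\ge G(\Sigma_{t(\beta)})$.

Suppose first that $\beta<1$. We may assume that $\beta<2\theta_{\min}$. Indeed, keep $T$ and $\mathcal H^0$ fixed and replace $w$ by $(1-\varepsilon)w$. Since $t$ is nonincreasing, the new covariance dominates $(1-\varepsilon)$ times the old one, and Lemma 4 applies.

*A least favorable family.* For $f\in\mathbb R^T$, write

$$\bar f:=\sum_{x\in T}f(x),\qquad f^\circ:=f-\bar fw/\beta,\qquad \|f\|_w^2:=\sum_{x\in T}\frac{f(x)^2}{w(x)}.$$

On $T$, set

$$
\mu=\frac f{\sqrt{n_{\rm eff}}},\qquad p=w+\frac u{\sqrt{n_{\rm eff}}},\qquad u:=-\rho(0)f^\circ-\rho(\beta)\,\bar fw/\beta .
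$$

Place the remaining mass as follows.

- If $\theta_{\rm P}\ne1/2$, the base has a point $x_0$ at which $\mu^0$ has the sign of $\theta_{\rm P}-\theta_{\rm N}$. Set $p(x_0)=1-p(T)$ and $\mu(x_0)=\theta_{\rm P}-\theta_{\rm N}-\mu(T)$.
- If $\theta_{\rm P}=1/2$, the base has points $x_+$ and $x_-$ at which $\mu^0$ is positive and negative. Set $p(x_\pm)=(1-p(T))/2$ and $\mu(x_\pm)=\pm n^{-1/4}-\mu(T)/2$.

For fixed $f$ and large $n$, we have $|\mu|\le p$. So this defines a distribution with the required priors. Every member of $\mathcal H^0$ agrees with $\operatorname{sign}\mu$ on the support outside $T$. Hence every classifier $g$ satisfies

$$
\sqrt{n_{\rm eff}}\,\Big(I(g)-\inf_{h\in\mathcal H}I(h)\Big)\ge L(f,g|_T). \tag{8}
$$

*The limit experiment.* Each sample is multinomial with cell probabilities bounded away from zero. The perturbations of these probabilities are linear in $f$ and of order $n^{-1/2}$. Taylor expansion and the central limit theorem give the expansion in (F4). Its quadratic form is the limit of the sum over $j$ of $n_j$ times the $\chi^2$-divergence of $q_j$ from its value at $f=0$.

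On $T$, the perturbation of $q_j$ is $s_jv_j/\sqrt{n_{\rm eff}}$, where $v_j:=u+r_jf$. Up to $o(1)$, the quadratic form is

$$
\sum_j\frac{n_js_j}{n_{\rm eff}}\Big(\|v_j\|_w^2+\frac{s_j\bar v_j^2}{1-s_j\beta}\Big)
=\sum_j\frac{n_js_j}{n_{\rm eff}}\Big(\|v_j^\circ\|_w^2+\frac{\bar v_j^2}{\beta(1-s_j\beta)}\Big).
$$

Here $v_j^\circ=(r_j-\rho(0))f^\circ$ and $\bar v_j=(r_j-\rho(\beta))\bar f$. By Eq. (3), the limit is

$$
\|f^\circ\|_w^2+\frac{\bar f^2}{\beta\,t(\beta)}=f^\top\Sigma_{t(\beta)}^{-1}f .
$$

The last equality follows from $\Sigma_t(f^\circ/w)=f^\circ$ and $\Sigma_t\mathbf 1=tw$, where the division is coordinatewise.

If $\beta=1$, use the same family for $f\in\mathcal F$, with no points outside $T$. Then $\bar f=0$ and the quadratic form is $\|f\|_w^2$, which corresponds to the inverse of $\Sigma_0$ on $\mathcal F$. In both cases, the limit experiment is $N(f,\Sigma_{t(\beta)})$, and it is nondegenerate on $\mathcal F$.

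*Conclusion.* Fix $G'<G(\Sigma_{t(\beta)})$. The rules of the game form a weak-$*$ compact subset of $L^\infty(\mathcal F)^T$. For each $f$, the rules with expected loss at most $G'$ form a weak-$*$ closed set. These sets have empty intersection. Hence there is a finite $F\subset\mathcal F$ such that every rule has expected loss above $G'$ at some $f\in F$.

Suppose that some learners had worst-case scaled excess risk at most $G'$ along a subsequence. Pass to a further subsequence on which $\hat g|_T$ converges in law under each $f\in F$. By (F4) and Eq. (8), some randomized rule in the game has expected loss at most $G'$ on all of $F$. Averaging over its randomization gives a contradiction. Taking the supremum over $G'$ and over bases proves the lower bound.

### A.4 Remaining Claims of Theorem 1

*Uniformity.* Take $M\ge4$, so that some subproblem has a base. Applying Appendix A.3 to the finitely many subproblems gives

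$$\sqrt{n_{\rm eff}}\,\mathcal E\ge K^{(M)}-o(1)$$

uniformly over classes. This bound and Eq. (7) also hold for the limit $K$. Moreover, $K^{(M)}\le C\sqrt d$ by the argument in Appendix A.5. Letting $\varepsilon\to0$ proves uniform convergence.

*Known marginal.* For the lower bound, take $u=0$, so that $p$ does not depend on $f$. With $1/n_{\rm U}=0$, Eq. (3) becomes $1/V(\beta)=\sum_{j\ne\rm U}\omega_jr_j^2$. The calculation above therefore holds with $\rho=0$.

For the upper bound, draw $\lambda n$ unlabeled points from $p$. The optimal $\eta$ for known $p$ can be taken in $[-1,1]$, so $V(\beta)$ increases by at most $1/(\lambda n)$ for every $\beta$. Let $\lambda\to\infty$ and use Lemma 4. ∎

### A.5 Proof of Theorem 2

Lemma 4 and $\beta\le2\theta_{\min}$ give

$$K_0\le K\le K_0+\sqrt{4\theta_{\min}/\pi}.$$

For bases with $\beta=1$, we used $t(1)=0$.

The rule that maximizes $\langle f+Z,h\rangle$ over $\mathcal H^0$ has expected loss at most $\frac12\mathrm E\max_h\langle Z,h\rangle$. Since $\Sigma_t\preceq\operatorname{diag}(w)$, Dudley's entropy integral and (F1) bound this by a constant times $\sqrt{d\beta}$.

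For the lower bound on $K_0$, take $d$ shattered points and let $m=\lfloor(d-1)/2\rfloor$. Make $2m$ of them tied, each with mass $a=\theta_{\min}/m$. Put any remaining mass, which belongs to the majority class, on one of the other points. Then $\mathcal H^0$ shatters $T$.

Group the tied points into pairs, and let $f=\pm z\sqrt{a/2}\,(1,-1)$ on each pair, with independent uniform signs. Under $\Sigma_0$, the within-pair differences divided by $\sqrt{2a}$ are independent $N(\pm z,1)$ variables. They are independent of the within-pair sums, whose law does not depend on $f$. The Bayes loss is therefore $2m\,z\sqrt{a/2}\,\Phi(-z)$. Optimizing over $z$ gives

$$K_0\ge c_\infty\sqrt{2m\theta_{\min}}\ge c_\infty\sqrt{(d-2)\theta_{\min}}.$$

The ratio bound follows because $2/(c_\infty\sqrt\pi)<7$.

If $\theta_{\rm P}=1/2$, then every $s_j=1$. Hence $t(\beta)=1-\beta$ for every design, and $K$ does not depend on the design.

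Finally, let $\mathcal H$ be odd. We show that $K=K_0$. Fix a base with $\beta<1$. Let $E$ be the set of points of $T\cup(-T)$ at which the members of $\mathcal H^0$ do not all agree. This set is symmetric and contains no point with $\mu^0\ne0$. Extend $w$ by zero, and replace it on $E$ by $(w(x)+w(-x))/2$. This gives a new base with the same $\mathcal H^0$.

In the new game with covariance $\Sigma_0$, restrict $f$ to be odd and supported on $E$. The differences of the observations at $x$ and $-x$, one for each pair in $E$, are sufficient. They are independent, with means $f(x)-f(-x)$ and variances $w(x)+w(-x)$. The loss depends only on these means and on the odd part of the output.

In the old game with covariance $\Sigma_1=\operatorname{diag}(w)$, extend $f$ and the observation by zero. The same differences have the same laws. Any rule for the restricted game can therefore be used in the old game: output its odd part on $E$ and the common value of $\mathcal H^0$ elsewhere. The loss is the same function of the means. Consequently,

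$$
G_{\rm old}(\Sigma_{t(\beta)})\le G_{\rm old}(\Sigma_1)\le G_{\rm new}(\Sigma_0)\le K_0 .\qquad ∎
$$

### A.6 Proof of Corollary 3

By Theorems 1 and 2, $\mathcal E\sim K/\sqrt{n_{\rm eff}}$ with the same $K>0$ for every design. It suffices to compare effective sample sizes.

The first claim follows by subtracting $2AB/(A+B)$ from Eq. (1).

For the second, the PU and PN designs correspond to $\eta=1$ and $\eta=0$ in Eq. (4). Their values of $V(0)$ are $2/A+1/U$ and $1/(2A)+1/(2B)$.

For the third, we follow the argument of Elfving (1952). Fix $\eta$ and a budget $b$. By the Cauchy–Schwarz inequality, the smallest value of the expression in Eq. (4) over allocations of the budget is

$$
\frac1b\Big(|1+\eta|\sqrt{\theta_{\rm P}k_{\rm P}/2}+|1-\eta|\sqrt{\theta_{\rm N}k_{\rm N}/2}+|\eta|\sqrt{k_{\rm U}}\Big)^2 .
$$

The expression in parentheses is convex and piecewise linear in $\eta$, so it is minimized at $-1$, $0$, or $1$. Each of these values leaves one sample unused. Comparing the three values gives the stated conditions. ∎
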